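# Uniqueness and non-uniqueness in an inf-convolution model for image processing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the splitting of an image into a part $u$ of bounded variation, a part $v$ of bounded hessian with $\nabla v=0$ on the boundary, and an $L^2$ remainder, by minimization of first and second order (Euclidean) total variations. Bergounioux asked whether $u$ and $v$ are unique up to a constant in dimension two. We prove that they are, for every bounded connected Lipschitz domain, every $L^2$ datum and all positive weights. The same holds in dimension one, and in dimension three for $L^3$ data. In all these cases the relaxed problem has exactly one normalized solution, which depends continuously on the data. If only the normal derivative of $v$ is required to vanish, or if no boundary condition is imposed, uniqueness fails on a planar polygon.

**Keywords** Second order total variation · image decomposition · inf-convolution · uniqueness · inner variations

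**Mathematics Subject Classification** 49J45 · 49Q20 · 68U10

## 1 Introduction

The model of Rudin, Osher and Fatemi [18] writes an image $u_d$ as the sum of a function of bounded variation and an $L^2$ remainder. To reduce staircasing, Chambolle and Lions [10] added a component of bounded hessian, which turns the regularization into an inf-convolution of first and second order total variations. Total generalized variation [8] is a later variant, and [6] surveys both.

In [3, 4] the inf-convolution is used to decompose images: the cartoon part $u$ and the smooth part $v$ are themselves the output. The problem studied in [3] is
$$\inf\Big\{\tfrac12\|u_d-u-v\|_{L^2(\Omega)}^2+\lambda TV(u)+\mu TV^2(v)\ \Big|\ (u,v)\in BV(\Omega)\times BH_0(\Omega)\Big\},\tag{$\mathcal P_{\lambda,\mu}$}$$
where $\Omega\subset\mathbb R^d$ and $BH_0(\Omega)$ consists of the functions of bounded hessian whose gradient vanishes on $\partial\Omega$. Strict convexity determines $u+v$ but not the two terms, and a constant can always be moved from one to the other.

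Uniqueness up to this constant is proved in [3] in two cases. In the first, $\lambda$ and $\mu/\lambda$ are so large that all solutions are constant (Theorem 11 there). In the second, $d=1$ and the datum has bounded variation on no interval (Theorem 12 there). For $d=2$ it is conjectured from numerical experiments and left open. Later work on this and related regularizations treats boundedness [7] and the jump set [11, 19] of the reconstructed image. We know of no later result on the uniqueness of the components.

We prove the conjecture. On any bounded connected Lipschitz domain and for all $\lambda,\mu>0$, two solutions differ only by the transfer of a constant, provided that $d\le2$ and $u_d\in L^2$, or $d=3$ and $u_d\in L^3$ (Theorem 1).

Two points about the boundary condition need care. First, it is not preserved by weak limits, and the existence statement [3, Theorem 3] fails as written, at least for $d=1$ (Remark 1). We therefore also treat the relaxed problem, for which we obtain existence, uniqueness and stability. Second, [3] defines $BH_0(\Omega)$ by $\nabla v=0$ on $\partial\Omega$, but also describes the constraint as $\partial v/\partial n=0$. Under this weaker condition the conjecture is false: on a suitable polygon there is a segment of different decompositions (Theorem 2). The same example applies to the model without boundary condition.

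The uniqueness proof has two steps. The gradient of the difference of two solutions has the form $\alpha z$, where $z$ is a dual field and $\alpha$ may change sign. We first show that $\alpha^+z$ is itself the gradient of a function $\psi$ of bounded hessian, constant near $\partial\Omega$. This step relies on a property of calibrations due to Chambolle, Goldman and Novaga [9]. We then dilate $\psi$. The two total variations scale differently, and an identity in the spirit of Pohozaev [17] forces $\psi$ to be constant. Inner variations were applied to such models, for another purpose, in [11, 19].

Section 2 contains the functional tools. Section 3 introduces the relaxed problem and its optimality conditions. Section 4 gives the uniqueness theorem and the counterexample.

## 2 Functional framework

### 2.1 Spaces of bounded hessian

Throughout, $d\in\{1,2,3\}$, and $\Omega\subset\mathbb R^d$ is bounded, open and connected, with Lipschitz boundary and outer normal $n$. Vectors and matrices carry the Euclidean (Frobenius) norm. We set
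$$p=\max(2,d),\qquad p'=\frac p{p-1},\qquad \langle f,g\rangle=\int_\Omega fg\,dx .$$
We use [1] for the theory of $BV$ functions. We have $BV(\Omega)\subset L^{p'}(\Omega)$ and $TV(u)=|Du|(\Omega)$, and $\nabla u$ denotes the density of the absolutely continuous part of $Du$. The space $BH(\Omega)$ of [13] consists of the $v\in W^{1,1}(\Omega)$ with $\nabla v\in BV(\Omega,\mathbb R^d)$, and $TV^2(v)=|D^2v|(\Omega)$. In the sense of traces, we define
$$BH_0(\Omega)=\{v\in BH(\Omega)\mid \nabla v=0\text{ on }\partial\Omega\},$$
$$BH_\tau(\Omega)=\{v\in BH(\Omega)\mid \nabla v\text{ is parallel to }n\text{ on }\partial\Omega\}.$$

For $v\in BH(\Omega)$, the extension of $\nabla v$ by zero belongs to $BV(\mathbb R^d,\mathbb R^d)$. Its derivative is $D^2v-(\nabla v\otimes n)\,\mathcal H^{d-1}|_{\partial\Omega}$. This measure is symmetric, that is, the extension is a gradient, exactly when $v\in BH_\tau(\Omega)$. We therefore identify $BH_\tau(\Omega)$ with the space of $v\in W^{1,1}_{loc}(\mathbb R^d)$ such that $\nabla v\in BV(\mathbb R^d,\mathbb R^d)$ and $\nabla v=0$ a.e. outside $\Omega$. On this space we put
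$$J(v)=|D^2v|(\mathbb R^d)=TV^2(v)+\int_{\partial\Omega}|\nabla v|\,d\mathcal H^{d-1}.$$
Sobolev's inequality gives $\|\nabla v\|_{L^{p'}}\le CJ(v)$. Since $d\le3$, the space $W^{1,p'}(\Omega)$ embeds in $L^p(\Omega)$, and compactly in $L^2(\Omega)$.

### 2.2 Inner variations

**Lemma 1** *Let $v\in BH_\tau(\Omega)$, $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ and $v_t(x)=v(x+tX(x))$. As $t\to0$ we have $(v_t-v)/t\to X\cdot\nabla v$ in $L^{p'}(\Omega)$. Moreover $D^2v_t=M_t+tR_t$, where*
$$R_t\to R(v):=\sum_k\partial_kv\,D^2X_k\quad\text{in }L^1(\mathbb R^d),$$
$$|M_t|(\mathbb R^d)=J(v)+t\,E(v)+O(t^2),\qquad E(v):=\int\big(2N^2:DX-\operatorname{div}X\big)\,d|D^2v|,$$
*and $N=D^2v/|D^2v|$.*

*Proof.* The first assertion follows from $\nabla v\in L^{p'}$. Put $\Phi_t=\mathrm{Id}+tX$ and $A_t=D\Phi_t\circ\Phi_t^{-1}$. The chain rule gives the decomposition, with $R_t=\sum_k(\partial_kv\circ\Phi_t)D^2X_k$ and with $M_t$ the image under $\Phi_t^{-1}$ of the measure $A_t^T\,D^2v\,A_t/\det A_t$. This is clear for smooth $v$ and extends by mollification. Hence
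$$|M_t|(\mathbb R^d)=\int\frac{|A_t^TNA_t|}{\det A_t}\,d|D^2v|.$$
Since $A_t=I+tDX+O(t^2)$ uniformly, and $N$ is symmetric with $|N|=1$, the expansion follows. $\square$

**Lemma 2** *Every $v\in BH_\tau(\Omega)$ is the $L^2(\Omega)$ limit of functions $v_k\in BH_0(\Omega)$ with $TV^2(v_k)\to J(v)$.*

*Proof.* Choose a smooth $X$ with $X\cdot n\ge c>0$ a.e. on $\partial\Omega$ [15, Lemma 1.5.1.9]. Near a boundary point, write $\Omega=\{F<0\}$ with $F(x)=x_d-\gamma(x')$ and $\gamma$ Lipschitz. In a small neighborhood, $\nabla F(y)\cdot X(x)\ge c/2$ for all $x$ and a.e. $y$. Thus, for small $t>0$, $\Phi_t$ maps $\mathbb R^d\setminus\Omega$ into $\mathbb R^d\setminus\overline\Omega$. Then $\nabla v_t$ has compact support in $\Omega$. Finally $v_t\to v$ in $L^2(\Omega)$, and $J(v_t)\to J(v)$ by Lemma 1. $\square$

### 2.3 Calibrations

We call $z\in L^\infty(\mathbb R^d,\mathbb R^d)$ *admissible* if $|z|\le1$ and $\operatorname{div}z\in L^p(\mathbb R^d)$. Let $O$ be open, $f\in BV_{loc}(O)$, and let $\eta\ge0$ be Lipschitz with compact support in $O$. Using the pairing of Anzellotti [2], we set
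$$\delta_z(f,\eta)=\int\eta\,d|Df|+\int f\,(\eta\operatorname{div}z+z\cdot\nabla\eta)\,dx .$$
Mollification of $f$ and Fatou's lemma give
$$\delta_z(f,\eta)\ \ge\ \int\eta\,(|\nabla f|-z\cdot\nabla f)\,dx\ \ge\ 0,\tag{2.1}$$
and the first inequality is an equality if $f\in W^{1,1}_{loc}(O)$.

We say that $z$ *calibrates* $f$ in $O$ if $\delta_z(f,\eta)=0$ for all such $\eta$. In that case $\nabla f=|\nabla f|z$ a.e., and $|z|=1$ a.e. on $\{\nabla f\ne0\}$. The coarea formula gives $\delta_z(f,\eta)=\int_{\mathbb R}\delta_z(\chi_{\{f>s\}},\eta)\,ds$. Applying this to a sequence of $\eta$ exhausting $O$, we see that $z$ also calibrates almost every level set of $f$.

For $d=2,3$, the next lemma is a reformulation of [9, Proposition 3.12]. We include a proof based on the same ideas.

**Lemma 3** *Let an admissible field $z$ calibrate $f$ in $O$, and let $K$ be a compact subset of $O\cap\operatorname{supp}|Df|$. Then*
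$$\lim_{r\to0}\ \sup_{x\in K}\ \min_{|\nu|=1}\ r^{-d}\int_{B_r(x)}|z-\nu|\,dy=0 .$$

*Proof.* If $d=1$, then $z$ is continuous and $z\,Df=|Df|$, so $|z|=1$ on $K$ and the result follows.

Let $d\in\{2,3\}$, $x_k\in K$ and $r_k\to0$. It suffices to prove convergence along a subsequence. By the coarea formula there are calibrated level sets $F_k$ and points $y_k\in\operatorname{supp}|D\chi_{F_k}|$ with $|y_k-x_k|\le r_k^2$. Put
$$E_k=(F_k-y_k)/r_k,\qquad z_k(y)=z(y_k+r_ky).$$
In any fixed ball $B_\rho$, the field $z_k$ calibrates $\chi_{E_k}$ for large $k$, and $\varepsilon_k:=\|\operatorname{div}z_k\|_{L^d(B_\rho)}\to0$.

Let $m(r)=|E_k\cap B_r|>0$. Radial test functions give, for a.e. $r<\rho$,
$$|D\chi_{E_k}|(B_r)\le m'(r)+\varepsilon_k\,m(r)^{1-1/d}.$$
The isoperimetric inequality for $E_k\cap B_r$ then yields $m'\ge c\,m^{1-1/d}$ for large $k$. Hence $m(r)\ge c'r^d$. The same bound holds for the complement, which is calibrated by $-z_k$.

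The perimeters are locally bounded. Along a subsequence, $E_k\to E$ in $L^1_{loc}$ and $z_k\to\zeta$ weakly-$*$, with $|\zeta|\le1$ and $\operatorname{div}\zeta=0$. By lower semicontinuity and (2.1), $\zeta$ calibrates $\chi_E$ in $\mathbb R^d$. So $E$ minimizes the perimeter under compactly supported perturbations. Both $E$ and its complement have positive measure, so $E$ is a half-space [14, Theorem 17.3]. We choose coordinates in which $E=\{y_d>0\}$.

The calibration identity and $\operatorname{div}\zeta=0$ give $\int_{\{\pm y_d>0\}}(\zeta-e_d)\cdot\nabla\eta=0$. Take $\eta=\xi(y')^2(T-|y_d|)^+$, and let $I=\int_{\{0<\pm y_d<T\}}\xi^2(1-\zeta_d)$. Since $|\zeta'|^2\le2(1-\zeta_d)$, we get
$$I\le 2T\,(2I)^{1/2}\,T^{1/2}\,\|\nabla\xi\|_{L^2(\mathbb R^{d-1})}.$$
As $d-1\le2$, there are cut-off functions $\xi$ tending to $1$ with $\|\nabla\xi\|_{L^2}\to0$. Thus $\zeta=e_d$. Finally $|z_k-e_d|^2\le2(1-z_k\cdot e_d)$, so $z_k\to e_d$ in $L^2_{loc}$. $\square$

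## 3 The variational model

### 3.1 The relaxed problem

For $u_d\in L^2(\Omega)$ and $\lambda,\mu>0$ we set
$$\mathcal F_{\lambda,\mu}(u,v)=\tfrac12\|u_d-u-v\|_{L^2(\Omega)}^2+\lambda TV(u)+\mu J(v),$$
with value $+\infty$ if $u\notin L^2(\Omega)$. On $BV(\Omega)\times BH_0(\Omega)$ this is the cost of $(\mathcal P_{\lambda,\mu})$. The relaxed problem is
$$\inf\{\mathcal F_{\lambda,\mu}(u,v)\mid (u,v)\in BV(\Omega)\times BH_\tau(\Omega)\}.\tag{$\overline{\mathcal P}_{\lambda,\mu}$}$$
Replacing a clamping condition by a boundary integral is a standard device in the limit analysis of plates, see [5, 12]. We call $(u,v)$ *normalized* if $\int_\Omega u=0$. Any pair can be normalized, at no cost, by the transfer of a constant.

**Proposition 1** *Problem $(\overline{\mathcal P}_{\lambda,\mu})$ has a solution, and its minimum equals the infimum of $(\mathcal P_{\lambda,\mu})$.*

*Moreover, let $u_d^k\to u_d$ in $L^2(\Omega)$, $\lambda_k\to\lambda$ and $\mu_k\to\mu$, with corresponding functionals $\mathcal F^k$. Let $(u_k,v_k)$ be normalized pairs with $\mathcal F^k(u_k,v_k)-\inf\mathcal F^k\to0$. Then a subsequence converges in $L^2(\Omega)\times W^{1,1}(\Omega)$ to a normalized solution of $(\overline{\mathcal P}_{\lambda,\mu})$.*

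*Proof.* The infima agree by Lemma 2. Existence follows from the last assertion, applied with fixed data.

Comparison with fixed pairs gives $\limsup\mathcal F^k(u_k,v_k)\le\inf\mathcal F_{\lambda,\mu}$. So $u_k$ is bounded in $BV(\Omega)$, $\nabla v_k$ in $BV(\mathbb R^d,\mathbb R^d)$, and $u_k+v_k$ in $L^2(\Omega)$. In particular the means of the $v_k$ are bounded. Along a subsequence, $v_k\to v\in BH_\tau(\Omega)$ in $W^{1,1}\cap L^2$, and $u_k\to u$ in $L^1$ and weakly in $L^2$.

Each of the three terms of the cost is lower semicontinuous along this sequence. Hence $(u,v)$ is a solution and each term converges. The remainders thus converge weakly and in norm, hence strongly, and so $u_k\to u$ in $L^2$. $\square$

In particular, every solution of $(\mathcal P_{\lambda,\mu})$ solves $(\overline{\mathcal P}_{\lambda,\mu})$.

### 3.2 Optimality conditions

The characterization below is the usual one for one-homogeneous penalties, compare [3, Theorems 4 and 9].

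**Proposition 2** *A pair $(u,v)$ of finite cost solves $(\overline{\mathcal P}_{\lambda,\mu})$ if and only if $w=u_d-u-v$ satisfies*
$$\langle w,f\rangle\le\lambda TV(f)\quad\forall f\in BV(\Omega)\cap L^2(\Omega),\qquad\langle w,u\rangle=\lambda TV(u),\tag{3.1}$$
$$\langle w,h\rangle\le\mu J(h)\quad\forall h\in BH_\tau(\Omega),\qquad\langle w,v\rangle=\mu J(v).\tag{3.2}$$
*All solutions have the same $w$. If $u_d\in L^p(\Omega)$, then $w\in L^p(\Omega)$ and the inequality in (3.1) holds for all $f\in BV(\Omega)$.*

*Proof.* For necessity, compare $(u,v)$ with $(u+sf,v)$, $((1\pm s)u,v)$, $(u,v+sh)$ and $(u,(1\pm s)v)$, and let $s\downarrow0$. Sufficiency follows from
$$\tfrac12\|u_d-f-h\|^2_{L^2}\ge\tfrac12\|w\|^2_{L^2}-\langle w,f+h-u-v\rangle.\tag{3.3}$$
Strict convexity of the first term shows that $w$ is unique.

The last assertion needs a proof only for $d=3$. Let $T_k$ be the truncation at level $k$, and let $F=T_k|T_k|$. For small $\varepsilon>0$ the map $s\mapsto s-\varepsilon F(s)$ is 1-Lipschitz, so $TV(u-\varepsilon F(u))\le TV(u)$. By (3.1), $\langle w,F(u)\rangle\ge0$. Hence
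$$\|T_k(u)\|_{L^3}^3\le\langle u,F(u)\rangle\le\langle u_d-v,F(u)\rangle\le\|u_d-v\|_{L^3}\|T_k(u)\|_{L^3}^2 .$$
Since $v\in L^3$, we obtain $u\in L^3$ and $w\in L^3$. The inequality in (3.1) then extends to $BV(\Omega)\subset L^{3/2}(\Omega)$ by truncation. $\square$

**Lemma 4** *Let $u_d\in L^p(\Omega)$. There is an admissible field $z$, vanishing outside $\Omega$, such that*
$$\langle w,f\rangle=\lambda\int_\Omega z\cdot\nabla f\,dx\qquad\forall f\in W^{1,1}(\Omega).\tag{3.4}$$
*It calibrates $u$ in $\Omega$ for every solution $(u,v)$ of $(\overline{\mathcal P}_{\lambda,\mu})$.*

*Proof.* By (3.1), $\nabla f\mapsto\lambda^{-1}\langle w,f\rangle$ is a well-defined linear form of norm at most $1$ on a subspace of $L^1(\Omega,\mathbb R^d)$. The Hahn–Banach theorem gives $z$ with $|z|\le1$ and (3.4). After extension of $z$ and $w$ by zero, (3.4) implies $-\lambda\operatorname{div}z=w$ in the whole of $\mathbb R^d$. So $z$ is admissible.

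Take $f_k\in W^{1,1}(\Omega)$ with $f_k\to u$ in $L^1$ and $TV(f_k)\to TV(u)$. Then $f_k\to u$ weakly in $L^{p'}$, and $|Df_k|\to|Du|$ weakly as measures. Therefore
$$\delta_z(u,\eta)=\lim\delta_z(f_k,\eta)\le\|\eta\|_\infty\lim\big(TV(f_k)-\lambda^{-1}\langle w,f_k\rangle\big)=0.\qquad\square$$

## 4 Solution properties

### 4.1 Structure of the difference of two solutions

Let $u_d\in L^p(\Omega)$, and let $(u_1,v_1)$ and $(u_2,v_2)$ solve $(\overline{\mathcal P}_{\lambda,\mu})$. Since they have the same remainder,
$$\varphi:=u_1-u_2=v_2-v_1\in BH_\tau(\Omega).$$
Put $\alpha=|\nabla u_1|-|\nabla u_2|$ in $\Omega$ and $\alpha=0$ outside. By Lemma 4,
$$g:=\nabla\varphi=\alpha z,\qquad |z|=1\ \text{ a.e. on }\{\alpha\neq0\}.$$

**Proposition 3** *There is $\psi\in BH_\tau(\Omega)$ such that:*

*i. $\nabla\psi=\alpha^+z$;*

*ii. $D^2\psi=\theta\,D^2\varphi$ in $\mathbb R^d$, for a Borel function $\theta$ with values in $[0,1]$;*

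*iii. the support of $\nabla\psi$ is a compact subset of $\Omega$.*

*Proof.* Let $G=\alpha^+z$ and $H=g-G=-\alpha^-z$. Let $\Sigma$ be the union of the supports in $\Omega$ of $|Du_1|$ and $|Du_2|$. Then $g=0$ a.e. in $\Omega\setminus\Sigma$. In this proof $C$ depends only on $d$, cubes are open, and $\ell(P)$ is the side of a cube $P$.

*Step 1: cubes on which the sign changes.* Fix an open set $\Omega'\Subset\Omega$. By Lemma 3 there is $\ell_0>0$ with the following property. If a cube $P\subset\Omega'$ with $\ell(P)\le\ell_0$ meets $\Sigma$, then for some unit vector $\nu$
$$|P\cap\{z\cdot\nu<1/2\}|\le2^{-d-2}|P|.$$
Call a cube $P\subset\Omega'$ with $\ell(P)\le\ell_0$ *mixed* if each of $\{\alpha\ge0\}$ and $\{\alpha\le0\}$ has measure at least $2^{-d-1}|P|$ in $P$. We claim that
$$\int_P|g|\,dx\le C\,\ell(P)\,|Dg|(P)\qquad\text{for every mixed cube }P.\tag{4.1}$$

We may assume that $P$ meets $\Sigma$. Let $c$ be the mean of $g$ on $P$, and suppose that $c\cdot\nu\ge0$. The set $P\cap\{\alpha\le0,\ z\cdot\nu\ge1/2\}$ has measure at least $2^{-d-2}|P|$. On this set
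$$|g-c|\ge(c-g)\cdot\nu\ge|g|/2,$$
so that $|c|\le3|g-c|$ there. Thus $|c|\,|P|\le C\int_P|g-c|$, and (4.1) follows from Poincaré's inequality. If $c\cdot\nu<0$, we argue in the same way on $\{\alpha\ge0\}$.

*Step 2: $G$ has bounded variation.* Let $P\subset\Omega'$ be any cube with $\ell(P)\le\ell_0$. One of the sets $\{\alpha>0\}$ and $\{\alpha<0\}$, say $S$, satisfies $|S\cap P|\le|P|/2$.

We use the Calderón–Zygmund stopping argument. For a.e. $x\in S\cap P$, there is a first dyadic subcube of $P$ containing $x$ in which the proportion of $S$ exceeds $1/2$. In its parent this proportion lies in $(2^{-d-1},1/2]$, so the parent is mixed. The maximal mixed dyadic subcubes are therefore disjoint and cover almost all of $S\cap P$. Summing (4.1) over them gives
$$\int_{S\cap P}|g|\,dx\le C\,\ell(P)\,|Dg|(P).$$
The left side equals $\int_P|G|$ or $\int_P|G-g|$. In both cases, using Poincaré's inequality for $g$ in the second,
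$$\inf_{c\in\mathbb R^d}\int_P|G-c|\,dx\le C\,\ell(P)\,|Dg|(P).$$

Let $P_\ell(x)$ be the cube with center $x$ and side $\ell$, and let $\rho_\ell$ be a standard mollifier supported in $P_\ell(0)$. For $\ell\le\ell_0$ and $P_\ell(x)\subset\Omega'$, the last estimate yields
$$|\nabla(G*\rho_\ell)(x)|\le C\ell^{-d}|Dg|(P_\ell(x)).$$
Integrate over a compact subset of $\Omega'$, let $\ell\to0$, and then let $\Omega'$ exhaust $\Omega$. We obtain $|DG|(\Omega)\le C|Dg|(\Omega)$. Since $\Omega$ is Lipschitz, $G$ and $H$ belong to $BV(\mathbb R^d,\mathbb R^d)$.

*Step 3: the derivative of $G$.* We show that $DG=\theta\,Dg$ in $\mathbb R^d$ with $0\le\theta\le1$. Note that $|G||H|=0$ a.e. Let $\Gamma$ be the jump set of the pair $(G,H)$.

At $\mathcal H^{d-1}$-a.e. point outside $\Gamma$, the approximate limits $\tilde G$ and $\tilde H$ exist, and one of them is zero. The absolutely continuous and Cantor parts of $DG$ vanish on $\{\tilde G=0\}$, and likewise for $H$ [1, Propositions 3.73 and 3.92]. Outside $\Gamma$ we can thus take $\theta=0$ on $\{\tilde G=0\}$ and $\theta=1$ elsewhere.

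At $x\in\Gamma$, the one-sided limits satisfy $|G^+||H^+|=|G^-||H^-|=0$. If $G$ does not jump we take $\theta=0$, and if $H$ does not jump we take $\theta=1$. If both jump then, up to the choice of orientation,
$$G^+\ne0,\qquad H^+=0,\qquad G^-=0,\qquad H^-\ne0 .$$
In this case $\{g\ne0\}$ has density one at $x$. Since $\Omega$ is Lipschitz, this implies $x\in\Omega$, and then $x\in\Sigma$.

Now $z=G/|G|$ on $\{G\neq0\}$, and $z=-H/|H|$ on $\{H\ne0\}$. So $z$ has the one-sided limits $G^+/|G^+|$ and $-H^-/|H^-|$ at $x$. By Lemma 3 these limits are equal. The jump $G^+-H^-$ of $g$ is therefore $(1+|H^-|/|G^+|)$ times the jump $G^+$ of $G$. This defines $\theta(x)\in(0,1)$.

Since $Dg$ is symmetric, so is $DG$. Hence $G=\nabla\psi$ with $\psi\in BH_\tau(\Omega)$, which proves (i) and (ii).

*Step 4: the support.* We have $z\cdot\nabla\psi=|\nabla\psi|$ a.e. in $\mathbb R^d$, so $z$ calibrates $\psi$ in the whole of $\mathbb R^d$. By Lemma 3, the set $\{z=0\}$ has density zero at every point of the support of $\nabla\psi$. But $z=0$ outside $\Omega$, and the complement of $\Omega$ has positive lower density at every point of $\partial\Omega$. This proves (iii). $\square$

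### 4.2 Uniqueness

The functional $J$ need not be differentiable along inner variations, because the term $R(v)$ of Lemma 1 need not vanish where $v$ is affine. We handle this term with a dual variable.

By (3.2), $D^2h\mapsto\langle w,h\rangle$ is a well-defined linear form on the hessians of functions of $BH_\tau(\Omega)$, of norm at most $\mu$. By the Hahn–Banach theorem, it extends to a linear form $\Lambda$ on all finite matrix-valued measures on $\mathbb R^d$, with $|\Lambda(M)|\le\mu|M|(\mathbb R^d)$. We fix such a $\Lambda$.

**Lemma 5** *Let $u_d\in L^p(\Omega)$, and let $h\in BH_\tau(\Omega)$ satisfy $\langle w,h\rangle=\mu J(h)$. For every $X\in C_c^\infty(\Omega,\mathbb R^d)$, with the notation of Lemma 1,*
$$\langle w,X\cdot\nabla h\rangle=\mu E(h)+\Lambda(R(h)).$$

*Proof.* For small $|t|$ we have $h_t\in BH_\tau(\Omega)$, and
$$\langle w,h_t\rangle=\Lambda(M_t)+t\Lambda(R_t)\le\mu J(h)+t\big(\mu E(h)+\Lambda(R(h))\big)+o(t).$$
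Since $w\in L^p$, the left side equals $\mu J(h)+t\langle w,X\cdot\nabla h\rangle+o(t)$. Both signs of $t$ are allowed, which gives the identity. $\square$

**Theorem 1 (Uniqueness)** *Let $\Omega\subset\mathbb R^d$ be bounded, connected and Lipschitz, and let $\lambda,\mu>0$. Assume that $d\le2$ and $u_d\in L^2(\Omega)$, or that $d=3$ and $u_d\in L^3(\Omega)$.*

*i. If $(u_1,v_1)$ and $(u_2,v_2)$ are solutions of $(\mathcal P_{\lambda,\mu})$, or of $(\overline{\mathcal P}_{\lambda,\mu})$, then $u_1-u_2=v_2-v_1$ is constant.*

*ii. Problem $(\overline{\mathcal P}_{\lambda,\mu})$ has exactly one normalized solution $(u^*,v^*)$. Every normalized minimizing sequence of $(\mathcal P_{\lambda,\mu})$ converges to it in $L^2(\Omega)\times W^{1,1}(\Omega)$. Problem $(\mathcal P_{\lambda,\mu})$ has a solution if and only if $v^*\in BH_0(\Omega)$.*

*iii. On the set of such data, with the $L^2$ topology for $u_d$, the map $(u_d,\lambda,\mu)\mapsto(u^*,v^*)$ is continuous into $L^2(\Omega)\times W^{1,1}(\Omega)$.*

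*Proof.* By Proposition 1, assertions (ii) and (iii) follow from (i), and it suffices to prove (i) for the relaxed problem. Let $\varphi$, $\alpha$ and $\psi$ be as in Section 4.1. We show that $TV(\psi)=0$.

*Step 1: a second function satisfying the equality in (3.2).* Put $V=v_1+v_2$. By (3.2),
$$\mu J(v_1)+\mu J(v_2)=\langle w,V\rangle\le\mu J(V).$$
So $\langle w,V\rangle=\mu J(V)$, and equality holds in the triangle inequality for $D^2v_1$ and $D^2v_2$. As the norm is Euclidean, $D^2v_i=\beta_iD^2V$ with $\beta_i\ge0$ and $\beta_1+\beta_2=1$. By Proposition 3,
$$D^2\psi=\beta\,D^2V,\qquad\beta=\theta(\beta_2-\beta_1)\in[-1,1].$$
Consequently $|D^2(V\pm\psi)|=(1\pm\beta)|D^2V|$.

The two inequalities $\langle w,V\pm\psi\rangle\le\mu J(V\pm\psi)$ add up to an equality, so both are equalities. Together with (3.4) and $z\cdot\nabla\psi=|\nabla\psi|$, this gives
$$\langle w,V+\psi\rangle=\mu J(V+\psi),\qquad\mu\int\beta\,d|D^2V|=\langle w,\psi\rangle=\lambda TV(\psi).\tag{4.2}$$

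*Step 2: dilation in the second order term.* Let $K\Subset\Omega$ be the support of $\nabla\psi$. Choose $X\in C_c^\infty(\Omega,\mathbb R^d)$ with $X(x)=x$ near $K$. We apply Lemma 5 to $V+\psi$ and to $V$, and subtract.

Since $D^2X=0$ on $K$, we have $R(V+\psi)=R(V)$. Outside $K$, the measures $D^2(V+\psi)$ and $D^2V$ coincide. On $K$ we have $DX=I$, so the integrand in $E$ equals $2-d$. By (4.2),
$$\langle w,X\cdot\nabla\psi\rangle=(2-d)\,\mu\int\beta\,d|D^2V|=(2-d)\,\lambda TV(\psi).\tag{4.3}$$

*Step 3: dilation in the first order term.* For small $|t|$, the function $\psi_t(x)=\psi(x+tX(x))$ has gradient $(1+t)\nabla\psi((1+t)x)$. By (3.1),
$$\langle w,\psi_t\rangle\le\lambda(1+t)^{1-d}\,TV(\psi),$$
with equality at $t=0$. Differentiating at $t=0$, we get
$$\langle w,X\cdot\nabla\psi\rangle=(1-d)\,\lambda TV(\psi).\tag{4.4}$$

Subtracting (4.4) from (4.3) gives $TV(\psi)=0$, that is, $\alpha^+=0$ a.e. Exchanging the two solutions gives $\alpha^-=0$ a.e. Hence $\nabla\varphi=0$, and $\varphi$ is constant because $\Omega$ is connected. $\square$

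**Remark 1** The infimum in $(\mathcal P_{\lambda,\mu})$ is not always attained. Let $\Omega=(-1,1)$, $\lambda\ge\pi\mu/2$, $q(x)=-\mu\sin(\pi x/2)$ and $w=q''$. Since $q'(\pm1)=0$,
$$\langle w,f\rangle=-\int_\Omega q'\,dDf\le\lambda TV(f),\qquad\langle w,h\rangle=\int_{\mathbb R}q\,dD^2h\le\mu J(h).$$
The second inequality is an equality for $h(x)=x$. By Proposition 2, the datum $u_d=x+w$ has $u^*=0$ and $v^*(x)=x$, and $v^*\notin BH_0(\Omega)$. The proof of [3, Theorem 3] passes to the limit in the trace of the gradient. This requires a strict convergence that minimizing sequences need not have.

**Remark 2** The proof of (i) uses only that $u_1+v_1=u_2+v_2$ and that both pairs satisfy (3.1) and (3.2) with the same $w\in L^p(\Omega)$. For $d\le2$, assertion (i) therefore remains true for the data term $\frac12\|A(u+v)-y\|^2$, where $A$ is any bounded injective linear map from $L^2(\Omega)$ to a Hilbert space. In that case $w=A^*(y-A(u+v))$.

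### 4.3 Non-uniqueness for the Neumann condition

We now show that Theorem 1 fails when the tangential derivative of $v$ is left free. The matrix field in the proof is piecewise constant on a square and produces forces only at its corners. Such moment fields are familiar in plate theory, see [16].

**Theorem 2** *For all $\lambda,\mu>0$ there are a simply connected polygon $\Omega\subset\mathbb R^2$, a datum $u_d\in L^\infty(\Omega)$ and a nonconstant $\varphi\in BH(\Omega)$, with $\partial\varphi/\partial n=0$ on $\partial\Omega$, such that all the pairs*
$$(s\varphi,(1-s)\varphi),\qquad0\le s\le1,$$
*minimize $\frac12\|u_d-u-v\|_{L^2}^2+\lambda TV(u)+\mu TV^2(v)$ over $BV(\Omega)\times BH(\Omega)$. In particular, they also minimize it under the constraint $\partial v/\partial n=0$.*

*Proof.* By (3.3), it suffices to find $\Omega$, $\varphi$ and a bounded $w$ such that
$$\langle w,f\rangle\le\lambda TV(f)\quad\forall f\in BV(\Omega),\qquad\langle w,h\rangle\le\mu TV^2(h)\quad\forall h\in BH(\Omega),\tag{4.5}$$
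with equality in both for $\varphi$. We then take $u_d=\varphi+w$.

We may assume that $\lambda=\mu=1$. The general case follows by replacing $\Omega$, $\varphi$, $w$ with $a\Omega$, $\varphi(\cdot/a)$, $\mu a^{-2}w(\cdot/a)$, where $a=\mu/\lambda$. Since $w$ will be bounded, strict approximation [1, 13] and the density of $C^\infty(\overline\Omega)$ in $W^{1,1}$ and $W^{2,1}$ reduce (4.5) to the case $f,h\in C^\infty(\overline\Omega)$.

*Step 1: construction.* For $L\ge2$, to be chosen large, let
$$\Omega_0=[-1,1]\times(-1,1),\qquad\Omega_\pm=\{1<\pm x_1<1+4L,\ |x_2|<4L\},$$
and $\Omega=\Omega_-\cup\Omega_0\cup\Omega_+$. Let $\varphi(x)=\max(-1,\min(x_1,1))$. Then $\partial\varphi/\partial n=0$ on $\partial\Omega$, and $TV(\varphi)=TV^2(\varphi)=4$.

Fix a smooth $\kappa:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $q(t)=\kappa(t/L)$. Below, $C$ does not depend on $L$. In $\Omega_+\cap\{\pm x_2>1\}$, let $r$ be the distance to the corner $(1,\pm1)$, and let $e_r$ be the corresponding radial unit vector. We define a matrix field $Q$ and a function $w$ as follows.

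| Region | $Q$ | $w$ |
|---|---|---|
| $\Omega_0\cap\{\lvert x_2\rvert<\lvert x_1\rvert\}$ | $-\operatorname{sign}(x_1)\,e_1\otimes e_1$ | $0$ |
| $\Omega_0\cap\{\lvert x_2\rvert>\lvert x_1\rvert\}$ | $\frac12\operatorname{sign}(x_2)(e_1\otimes e_2+e_2\otimes e_1)$ | $0$ |
| $\Omega_+\cap\{\lvert x_2\rvert<1\}$ | $-q(x_1-1)\,e_1\otimes e_1$ | $-q''(x_1-1)$ |
| $\Omega_+\cap\{\lvert x_2\rvert>1\}$ | $-\frac2\pi q(r)\,e_r\otimes e_r$ | $-\frac2\pi (rq(r))''/r$ |

On $\Omega_-$ we set $Q(x)=-SQ(Sx)S$ and $w(x)=-w(Sx)$, where $S(x_1,x_2)=(-x_1,x_2)$.

Then $|Q|\le1$ and $|w|\le CL^{-2}$. The integral of $w$ is $0$ over the strip of $\Omega_+$, and $1$ over each of its two quadrants. So $\int_{\Omega_+}w=2$ and $\langle w,\varphi\rangle=4$. This gives the two required equalities.

*Step 2: the second inequality.* In $\Omega_0$ we integrate along horizontal lines. For $\sigma,\tau\in\{\pm1\}$, the terms arising on the half-diagonal $s\mapsto(\sigma s,\tau s)$ are
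$$(\partial_1h+\sigma\tau\,\partial_2h)(\sigma s,\tau s)=\sigma\frac{d}{ds}h(\sigma s,\tau s).$$
The values at the center cancel, and we find
$$\int_{\Omega_0}Q:D^2h=\sum_{\sigma,\tau}\sigma\,h(\sigma,\tau)-\int_{-1}^1\big(\partial_1h(1,y)+\partial_1h(-1,y)\big)\,dy .$$
In $\Omega_+$ we integrate by parts twice, in $x_1$ on the strip and in $r$ on the quadrants. With the reflected formula for $\Omega_-$, this gives
$$\int_{\Omega_\pm}Q:D^2h=\int_{-1}^1\partial_1h(\pm1,y)\,dy\mp\big(h(\pm1,1)+h(\pm1,-1)\big)+\int_{\Omega_\pm}wh .$$
Adding the three identities yields $\langle w,h\rangle=\int_\Omega Q:D^2h\le TV^2(h)$.

*Step 3: the first inequality.* For $x_1>1$, put $\rho=|x-(1,0)|$ and
$$b(x)=\tfrac12\big(|x-(1,-1)|-|x-(1,1)|\big),\qquad\zeta=(\partial_2b,-\partial_1b).$$
Then $\operatorname{div}\zeta=0$ and $|\zeta|\le\min(1,C/\rho)$. On the line $x_1=1$, the component $\zeta_1$ equals $1$ for $|x_2|<1$ and $0$ for $|x_2|>1$.

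The function $\omega=-\operatorname{div}(q(\rho)\zeta)$ satisfies $|\omega|\le CL^{-2}$, and Green's formula gives
$$\int_{\Omega_+}\omega f=\int_{-1}^1f(1,y)\,dy+\int_{\Omega_+}q(\rho)\,\zeta\cdot\nabla f .$$
In particular $\int_{\Omega_+}\omega=2$. So $w-\omega$ has mean zero on $\Omega_+$. It vanishes there outside the half-annulus $A=\{x_1>1,\ L/2<\rho<3L\}$.

Poincaré's inequality on $A$, whose constant is $CL$, gives $\int_{\Omega_+}(w-\omega)f\le CL^{-1}\int_A|\nabla f|$. Since $|\zeta|\le C/L$ on $A$, for large $L$ we obtain
$$\int_{\Omega_+}wf-\int_{-1}^1f(1,y)\,dy\le\int_{\Omega_+}\big(|\zeta|+CL^{-1}\chi_A\big)|\nabla f|\le\int_{\Omega_+}|\nabla f| .$$
Applied to $-f\circ S$, this reads
$$\int_{\Omega_-}wf+\int_{-1}^1f(-1,y)\,dy\le\int_{\Omega_-}|\nabla f| .$$
Finally, $\int_{-1}^1\big(f(1,y)-f(-1,y)\big)\,dy\le\int_{\Omega_0}|\nabla f|$. The sum of these three inequalities is $\langle w,f\rangle\le TV(f)$. $\square$

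## 5 Conclusion

With the condition $\nabla v=0$ on the boundary, or its relaxation, the cartoon and smooth parts of a planar image are determined up to a constant. No assumption on noise or on the weights is needed. With the Neumann condition, the same image can have one optimal decomposition with $v=0$ and another with $u=0$.

The polygon of Theorem 2 is not convex, and we do not know whether uniqueness holds for the Neumann condition on a rectangle. Our proof also leaves open the case $d\ge4$, and the case $d=3$ with data that are only square integrable.

## References

1. L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.
2. G. Anzellotti. Pairings between measures and bounded functions and compensated compactness. *Ann. Mat. Pura Appl.*, 135:293–318, 1983.
3. M. Bergounioux. Mathematical analysis of a inf-convolution model for image processing. Preprint hal-01002958v2, 2014. Statement numbers refer to this version.
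4. M. Bergounioux, L. Piffet. A full second order variational model for multiscale texture analysis. *Comput. Optim. Appl.*, 54:215–237, 2013.
5. J. Bleyer, G. Carlier, V. Duval, J.-M. Mirebeau, G. Peyré. A Γ-convergence result for the upper bound limit analysis of plates. arXiv:1410.0326.
6. K. Bredies, M. Holler. Higher-order total variation approaches and generalisations. arXiv:1912.01587.
7. K. Bredies, J. A. Iglesias, G. Mercier. Boundedness and unboundedness in total variation regularization. arXiv:2203.03264.
8. K. Bredies, K. Kunisch, T. Pock. Total generalized variation. *SIAM J. Imaging Sci.*, 3:492–526, 2010.
9. A. Chambolle, M. Goldman, M. Novaga. Fine properties of the subdifferential for a class of one-homogeneous functionals. *Adv. Calc. Var.*, 8:31–42, 2015. Statement numbers refer to arXiv:1210.8168.
10. A. Chambolle, P.-L. Lions. Image recovery via total variation minimization and related problems. *Numer. Math.*, 76:167–188, 1997.
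11. A. Chambolle, M. Łasica. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900.
12. F. Demengel. Problèmes variationnels en plasticité parfaite des plaques. *Numer. Funct. Anal. Optim.*, 6:73–119, 1983.
13. F. Demengel. Fonctions à hessien borné. *Ann. Inst. Fourier*, 34(2):155–190, 1984.
14. E. Giusti. *Minimal Surfaces and Functions of Bounded Variation*. Birkhäuser, 1984.
15. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
16. C. Johnson. On the convergence of a mixed finite-element method for plate bending problems. *Numer. Math.*, 21:43–62, 1973.
17. S. I. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Math. Dokl.*, 6:1408–1411, 1965.
18. L. I. Rudin, S. Osher, E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.
19. T. Valkonen. The jump set under geometric regularisation. Part 2: Higher-order approaches. *J. Math. Anal. Appl.*, 453:1044–1085, 2017.
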